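# The Price of Permanent Splits: Leaves versus Regret for Streaming Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding trees and confidence decision trees learn from a stream by splitting leaves, and they never undo a split. We determine how much accuracy per leaf any learner of this kind can achieve. Consider $T$ uniform instances in $[0,1]^d$, labeled with random noise by a tree with $n$ leaves. A learner that may rebuild its tree attains logarithmic regret with $n$ leaves. With permanent splits and fixed $n\ge 4d$, we prove that logarithmic regret takes $\Theta(\ln T\,(\ln\ln T)^{d-1})$ leaves. For regret $R$ ranging from polylogarithmic to a small power of $T$, the optimal size is $\Theta(n^dN\ln^{d-1}N)$, where $N=\ln T/\ln R$. For arbitrary instance distributions it is $\Theta((nN)^d)$. The lower bounds hold for every splitting criterion, confidence interval and label query strategy.

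## I. Introduction

Decision trees are a standard model for data streams because they can be grown while the data arrive. The Hoeffding tree [2] and the C-Tree algorithm of De Rosa [1] wait until a confidence interval singles out a good split for a leaf, and then keep that split forever.

In [1], refined intervals are supported in two ways. On the theoretical side, it is argued that only logarithmically many examples are routed through suboptimal splits. On the empirical side, online accuracy is plotted against the number of leaves, on streams labeled by a hidden tree with real thresholds. C-Tree is more accurate than its competitors at equal size, and it is most accurate when its size equals that of the hidden tree.

This suggests an ideal learner, which disagrees with the hidden tree only logarithmically often and has about the same number of leaves. We ask how close better splitting rules can come to this ideal.

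The obstacle is already visible with one attribute. After $t$ examples a threshold is known to within about $1/t$. A split placed at that time soon needs a correction, and each correction leaves a thin leaf behind. A threshold discovered later, on another attribute, may cross all these thin leaves and need corrections in each of them. Correcting everything produces a grid with $(n\ln T)^d$ cells. However, thin leaves receive few examples and can be corrected less often.

We find the exact balance between these two effects. The table gives the optimal order of the number of leaves when $T$ is large compared with $n$, the constant $C$ is large and $\alpha$ is small.

| Regret | Uniform instances | Arbitrary instances |
|---|---|---|
| $C\ln T$, with $n$ fixed | $\ln T\,(\ln\ln T)^{d-1}$ | at least $(\ln T/\ln\ln T)^d$ |
| $\ln^7T$ | $n^d\ln T\,(\ln\ln T)^{d-2}$ | $(n\ln T/\ln\ln T)^d$ |
| $T^\alpha$ | $n^d\alpha^{-1}\ln^{d-1}(1/\alpha)$ | $(n/\alpha)^d$ |

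In particular, a learner with $o(n^d)$ leaves must suffer regret polynomial in $T$ on some target with $n$ leaves.

Section II reviews earlier work and Section III defines the model. Section IV states the lower bound for uniform instances, and Section V gives the matching algorithm. Section VI treats arbitrary distributions and Section VII concludes. The proofs are in the appendices.

## II. Related work

Most of the theory of streaming trees concerns the validity of individual split decisions. The test of [2] was revised in [3] using McDiarmid's inequality, and in [1] by also controlling the bias of the gain estimate. Amoukou et al. [4] give anytime-valid tests and prove that risk decreases on stationary streams. These results do not say how many leaves a given online accuracy requires.

Utgoff [5] and Manapragada et al. [6] allow splits to be revised. The latter work is the closest to ours in motivation: it argues that permanent errors accumulate as a Hoeffding tree grows, and shows experimentally that revision helps. It compares two specific algorithms, whereas we bound all learners with permanent splits.

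Known lower bounds concern particular heuristics or other resources. Blanc et al. [7] show that impurity-based heuristics can build very large trees on Boolean attributes. Bressan et al. [8] and Ta and Vu [9] bound the memory needed to maintain or find good splits. We know of no earlier trade-off between size and regret that holds for all splitting rules.

Several ingredients have precedents. The cost of nested solutions is studied in hierarchical clustering [10], and learning with few changes of hypothesis in [11]. Our leaf counts resemble those of sparse grids [12]. The estimators in Lemma 1 are standard; the second is a version of the mixture argument of [13].

## III. Incremental Decision Tree Learning

Fix $d\ge2$ and $\eta\in(0,1/2)$. All hidden constants depend only on $d$ and $\eta$. Splits have the form $x_i\le\theta$, so each leaf is a box $I_1\times\dots\times I_d\subseteq[0,1]^d$ with *sides* $I_i$.

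The *target* $f$ is a binary classifier computed by a tree with at most $n$ leaves. Instances $X_1,\dots,X_T$ are i.i.d. with law $\mu$. The label $Y_t$ is $f(X_t)$, flipped independently with probability $\eta$. The controlled experiments of [1] use streams of this kind, with $d=5$, $n=50$, $\eta=0.3$ and instances uniform within each leaf of a random target. We write $\|g-h\|=\mu(g\ne h)$.

Before seeing $X_t$, the learner holds a tree with one label per leaf, which computes a classifier $\hat f_t$. The learner is *incremental* if each tree is obtained from the previous one by finitely many leaf splits and an arbitrary relabeling. It may be randomized, store the whole stream, and know $n,T,\eta$. Its *regret* is
$$\mathbb E\sum_{t\le T}\|\hat f_t-f\|.$$
Multiplied by $1-2\eta$, this is the expected number of mistakes in excess of the Bayes classifier. Its *size* is the expected number of leaves at time $T$.

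Let $L(n,T,R)$ be the infimum of the worst-case size among incremental learners with regret at most $R$ on every target, when $\mu$ is uniform. Define $L^*(n,T,R)$ in the same way, with $\mu$ unknown and both worst cases also taken over $\mu$. Put
$$\rho=\frac R{\ln T},\qquad M=\frac{\ln T}{\ln\rho},\qquad N=\frac{\ln T}{\ln R}.$$
Throughout, for a sufficiently large $C_0=C_0(d,\eta)$, we assume
$$n\ge4d,\qquad C_0\,n^3\ln T\le R\le T^{1/C_0}.\tag{1}$$
Then $C_0\le N\le M\le N(2+\ln M)$, so $\ln N=\Theta(\ln M)$. If $R\ge\ln^2T$, then $M\le2N$.

## IV. Lower Bound for Permanent Splits

The hard target has $d$ layers. Layer $i$ alternates along attribute $i$. For $i\ge2$, it lives in a box so small that no example reaches it until the previous layer has been learned to high precision. By then the box has already been cut into many leaves.

> **Theorem 1.** Under (1),
> $$L(n,T,R)=\Omega\big((n^{d-1}M+n^dN)\ln^{d-1}M\big).$$

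*Proof.* In Appendix A.

The main step shows that a leaf of relative volume about $R^{-\lambda}$ must produce descendants of relative volume $R^{-O(m\lambda)}$ for $m=1,2,\dots$. After $d$ layers there is a leaf for each tuple with $m_1\cdots m_d$ below a constant multiple of $N$. The number of these tuples is of order $N\ln^{d-1}N$.

**Remark 1.** The theorem covers C-Tree with any criterion, confidence interval, grace period and tie-break parameter. It also covers selective sampling, because an incremental learner may ignore labels. By contrast, the proof of Lemma 1 below gives a non-incremental learner with $n$ leaves and regret $O(n\ln T)$.

## V. Lazy Decision Tree Algorithm

The algorithm works in stages $j=1,\dots,J$, where $b=\lceil\rho^{1/3}\rceil$ and $J=\lfloor\log_bT\rfloor=\Theta(M)$. Stage $j$ takes place after example $b^j$. It computes a hypothesis $h_j$ and copies its thresholds into the tree, with a delay in thin leaves.

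### A. Estimates of the target

**Lemma 1.** Suppose the thresholds of $f$ are multiples of $T^{-3}$. There are a number $\Gamma=O(n\ln T)$, with $\Gamma\ge2^dn$, and estimators $g_j,g'_j$ based on the first $b^j$ examples, such that, with $\varepsilon_j=\Gamma b^{-j}$,
$$\mathbb P\big(\|g_j-f\|\le\varepsilon_j\text{ for all }j\le J\big)\ge1-\frac1T,\qquad\sum_{j\le J}b^j\,\mathbb E\|g'_j-f\|\le\Gamma.$$

*Proof.* In Appendix B.

These estimators may contain spurious thresholds, which would be expensive to copy. We remove them as follows.

A *grid function* is a classifier that is constant on the cells of a product grid. The grid is specified by finitely many rational *cuts* on each attribute. For a cut $\xi$, let $a(\xi)$ be the $(d-1)$-dimensional measure of the set on which the function differs across $\xi$. Let $w(\xi)$ be the length of the shorter grid interval adjacent to $\xi$.

1. Let $V_j$ be the set of grid functions within $2\varepsilon_s$ of $g_s$ for every $s\le j$. Let $n_j$ be the least total number of cuts of a member of $V_j$.
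2. Among the members with $n_j$ cuts, choose $h_j^\circ$ whose distance to $g'_j$ is within $b^{-j}$ of the infimum. By minimality, all its cuts have $a(\xi)>0$.
3. For each cut of $h_j^\circ$ put $r(\xi)=\frac14\min\{b^{-j}/a(\xi),w(\xi)\}$. Move $\xi$ to the nearest multiple of the power of two in $(r(\xi),2r(\xi)]$, keeping the cell labels. Call the result $h_j$.

Let $h_0$ be a constant function with no cuts.

### B. The splitting rule

For an interval $I$ on some attribute, let
$$\nu_j(I)=\max_P\frac{|I\cap P|}{|P|},$$
where $P$ ranges over the grid intervals of $h_j$ on that attribute. Let $q$ be the least integer with $b^q\ge\max\{\Gamma,d(nJ)^d\}$. Since $n\le b$ and $\ln T\le(J+1)\ln b$, we have $q=O(\ln J)$.

The *period* $\pi_j(I)$ is the largest $p\in\{1,2,4,\dots\}$ with $\nu_j(I)\le b^{-p-2q}$, or $1$ if there is none.

**Algorithm 1 (Lazy-Tree).** Start with a single leaf. At stage $j$:

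1. Compute $h_j$.
2. For a leaf $I_1\times\dots\times I_d$ and an attribute $i$, let $p=\max_{l\ne i}\pi_j(I_l)$ and $u=p\lfloor j/p\rfloor$. If $h_u$ has a cut on attribute $i$ in the interior of $I_i$, split the leaf there. Repeat until no such split remains.
3. Give each leaf the majority value of $h_j$ on it, by volume.

The algorithm stops updating if $V_j$ is empty or if the next split would exceed the bound below.

> **Theorem 2.** Under (1), with uniform instances, Lazy-Tree has regret at most $R$ and $O(n^dM\ln^{d-1}M)$ leaves.

*Proof.* In Appendix C.

**Remark 2.** For fixed $n$, Theorems 1 and 2 match throughout (1). In particular, regret $C\ln T$ with a constant $C\ge C_0n^3$ takes $\Theta(\ln T\,(\ln\ln T)^{d-1})$ leaves, with constants depending also on $n$ and $C$. If $R\ge\ln^2T$, the bounds match in $n$ as well:
$$L(n,T,R)=\Theta(n^dN\ln^{d-1}N).$$

## VI. Arbitrary Instance Distributions

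The analysis in [1] makes no assumption on $\mu$. In that generality a thin leaf can be heavy, so delaying its corrections no longer helps. The full grid is then optimal.

> **Theorem 3.** Under (1), $L^*(n,T,R)=\Omega((nN)^d)$. If also $R\ge C_0n^2\ln^6T$, then $L^*(n,T,R)=\Theta((nN)^d)$.

*Proof.* In Appendix D.

## VII. Conclusions and future works

Better confidence intervals can improve accuracy per leaf only up to a limit set by the permanence of splits. We determined this limit for uniform and for arbitrary instances.

Three questions remain. For $R<\ln^2T$, our bounds differ by a factor $O(\min\{n,\ln\ln T\})$ when $n$ is allowed to grow. Lazy-Tree stores the stream and is not computationally efficient, and we do not know whether a rule based on leaf statistics can match it. Finally, our bounds are worst-case and have large constants, so they do not predict the curves in [1]. The optimal size for the random targets used there is open.

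## Appendix A. Proof of Theorem 1

We may give the learner noiseless labels, since it can flip them itself. Put $\Lambda=\lceil R\rceil$. Since $\Lambda\ge nM$, we may assume that the learner's size is at most $\Lambda^d$ on every target. Set
$$H=\Big\lfloor\frac{\ln T}{(d+1)\ln\Lambda}\Big\rfloor,\qquad K=H-1,\qquad k=\Big\lfloor\frac n{2d}\Big\rfloor-1,\qquad\kappa=d+3.$$
By (1), $K=\Theta(N)$ is as large as we wish, $k\ge n/(6d)$, and $\Lambda\ge3k^2K$.

### The random target

A *random barcode* on an interval is a binary function that alternates at $k$ thresholds. The interval is divided into $k$ equal blocks, and one threshold is drawn uniformly from the middle third of each block, independently.

Independently for each $i\ge2$, draw $z_i$ uniformly from $[0,1]$. Let $W_i$ be the interval containing $z_i$ in the partition of $[0,1]$ into $\Lambda^H$ equal parts, and let $\beta_i$ be a random barcode on $W_i$. We use two constructions for the first attribute.

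- **(A)** $W_1=[0,1]$ and $\beta_1$ is a random barcode on it.
- **(B)** $\beta_1$ alternates at a single threshold $\theta$, uniform in $[1/3,2/3]$. Put $B=\lceil\rho^2\rceil$, $Q=\ln\Lambda/\ln B$ and $F=\lfloor QK\rfloor$. Draw $s$ uniformly from $\{1,\dots,\lfloor F/2\rfloor\}$ and let $W_1=[\theta-B^{-s},\theta+B^{-s}]$. Here $Q\ge1/3$ and $F=\Theta(M)$.

Let $D_1=[0,1]^d$ and $D_i=W_1\times\dots\times W_i\times[0,1]^{d-i}$ for $i\ge2$. Let $v_i$ be the volume of $D_i$. Define $f^{(i)}(x)=\beta_l(x_l)$, where $l\le i$ is the largest index with $x\in D_l$. Testing the windows $W_2,W_3,\dots$ in order, with $W_1$ just after $W_2$, computes $f^{(i)}$ with at most $2d(k+1)\le n$ leaves.

*Run $i$* is the run of the learner on $f^{(i)}$. All runs use the same instances and the same internal randomness. For $1\le j\le K$, let $\mathcal T_{i,j}$ be the tree of run $i$ at time $t_{i,j}=\lceil\Lambda^j/v_i\rceil$. These times are at most $T$, because $|W_1|\ge\Lambda^{-K}$.

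Let $\sigma_i$ be the uniform probability on the slice
$$S_i=W_1\times\dots\times W_i\times\{z_{i+1}\}\times\dots\times\{z_d\}.$$
In Lemmas 2 and 3, distances on attribute $i$ are measured in units of $|W_i|$.

### A good event

**Lemma 2.** With probability at least $9/10$, the following hold for all $i\le d$ and $j\le K$. In construction (B), we omit (G4) and (G5) for $i=1$.

- (G1) If $i<d$, then $\mathcal T_{i+1,j}$ refines $\mathcal T_{i,K}$.
- (G2) $\mathcal T_{i,K}$ has at most $\Lambda^{d+1}$ leaves.
- (G3) For $l>i$, no split of $\mathcal T_{i,K}$ on attribute $l$ has its threshold in $W_l$.
- (G4) No split of $\mathcal T_{i,j}$ on attribute $i$ lies within $\Lambda^{-j-\kappa}$ of a threshold of $\beta_i$.
- (G5) Some labeling of $\mathcal T_{i,j}$ disagrees with $f^{(i)}$ on $\sigma_i$-measure at most $\Lambda^{\kappa-j}$.

*Proof.* We show that each condition adds $O(1/\Lambda)$ to the failure probability.

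Runs $i$ and $i+1$ coincide until an instance falls in $D_{i+1}$. Given the windows, this happens by time $t_{i,K}$ with probability at most $t_{i,K}v_{i+1}\le2/\Lambda$. Since $t_{i+1,1}\ge t_{i,K}$, this gives (G1).

Markov's inequality gives (G2). Run $i$ is independent of $W_l$ for $l>i$. Hence the probability that (G2) holds and (G3) fails is at most $2\Lambda^{d+1-H}$.

For (G4), fix a threshold $\theta$ of $\beta_i$ and condition on all other randomness. Take the instances that fall in $D_i$ before time $t_{i,j}$. Their $i$-th coordinates divide $W_i$ into gaps, whose expected number is $O(\Lambda^j)$. The tree $\mathcal T_{i,j}$ depends on $\theta$ only through the gap that contains it.

In a gap whose tree has at most $\Lambda^{d+1}$ leaves, the values of $\theta$ violating (G4) have measure at most $2\Lambda^{d+1-j-\kappa}$. The density of $\theta$ is at most $3k$. Summing over gaps, thresholds and $j$ gives $O(k^2K\Lambda^{d+1-\kappa})=O(1/\Lambda)$.

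For (G5), take the labeling of $\mathcal T_{i,j}$ closest to $f^{(i)}$ under $\mu$. It is at least as accurate as every earlier classifier of run $i$, because the partitions are nested. Given the target, its expected error is therefore at most $R/t_{i,j}\le v_i\Lambda^{1-j}$. The points $z_l$ with $l>i$ are uniform and independent of run $i$, so its expected $\sigma_i$-error is at most $\Lambda^{1-j}$. Markov's inequality and a union bound give failure probability at most $K\Lambda^{1-\kappa}$. ∎

### The branching step

An *$(i,\lambda)$-cell* is a leaf $A$ of $\mathcal T_{i,K}$ with $\sigma_i(A)\ge\Lambda^{-\lambda}$. We regard the whole cube as a $(0,1)$-cell. A *break* on an axis-parallel line is a point where the line passes from one leaf to another. Put $\gamma=6(2\kappa+3)$.

**Lemma 3.** Assume the event of Lemma 2, and let $i\ge2$ in construction (B). Let $A$ be an $(i-1,\lambda)$-cell, where $\lambda\ge1$ is an integer. For each threshold $\theta$ of $\beta_i$ and each integer $m\ge1$ with $\gamma m\lambda\le K$, the box $A$ contains an $(i,\gamma m\lambda)$-cell. These cells are all distinct.

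*Proof.* By (G3), $A\cap S_i$ consists of whole lines of $S_i$ parallel to axis $i$. These lines have total weight $\sigma_i(A)\ge\Lambda^{-\lambda}$.

Put $p=\lambda+2\kappa+2$, so that $(3m+3)p\le\gamma m\lambda\le K$. Take $u\in\{3mp,(3m+1)p,(3m+2)p\}$ and $j=u+\lambda+\kappa+1\le K$.

Suppose a line has no break of $\mathcal T_{i,j}$ within $\Lambda^{-u}$ of $\theta$. Then every labeling errs on a length $\Lambda^{-u}$ of that line. By (G5), such lines have weight at most
$$\Lambda^{\kappa-j+u}=\Lambda^{-\lambda-1}\le\sigma_i(A)/4.$$
By (G4), every other line has a break whose distance from $\theta$ lies in $(\Lambda^{-(u+p-1)},\Lambda^{-u}]$.

Hence lines in $A$ of total weight at least $\sigma_i(A)/4$ have such a break for all three values of $u$. On each of these lines, two of the three breaks are on the same side of $\theta$. The segment between them has length at least $\Lambda^{-(3m+2)p}$ and lies in the band
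$$\Lambda^{-(3m+3)p}<|x_i-\theta|\le\Lambda^{-3mp}.$$

Consider the leaves of $\mathcal T_{i,K}$ that meet the interiors of these segments. They lie in $A$ by (G1), and their $i$-th sides lie in the band. Together they have $\sigma_i$-measure at least $\Lambda^{-\lambda-1-(3m+2)p}$. By (G2), one of them has measure at least
$$\Lambda^{-\lambda-d-2-(3m+2)p}\ge\Lambda^{-(3m+3)p}\ge\Lambda^{-\gamma m\lambda}.$$
Different pairs $(\theta,m)$ have disjoint bands, so the cells are distinct. ∎

We use the elementary divisor estimate: for fixed $r\ge1$ and $x\ge2$, there are $\Omega(x\ln^{r-1}x)$ tuples of positive integers with $m_1\cdots m_r\le x$.

### Construction (A)

Apply Lemma 3 $d$ times, starting from the cube. Each tuple with $\gamma^dm_1\cdots m_d\le K$ gives $k^d$ leaves of $\mathcal T_{d,K}$, and all these leaves are distinct. The size is therefore
$$\Omega(k^dK\ln^{d-1}K)=\Omega(n^dN\ln^{d-1}M).$$

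### Construction (B)

Consider the line $[0,1]\times\{z_2\}\times\dots\times\{z_d\}$ and the tree of run 1 at time $B^j$, for $j\le F$. Note that $B^F\le t_{1,K}$. Let $\delta_j$ be the distance from $\theta$ to the nearest break, truncated at $1/3$. At all times up to $B^j$ the expected error is at least $\mathbb E\delta_j$. Hence
$$\sum_{j\le F}B^j\,\mathbb E\delta_j\le2R.\tag{2}$$

Call $j\ge2$ *occupied* if this tree has a break at distance in $(B^{-j-1},B^{-j+1}]$ from $\theta$. We claim that
$$\mathbb P(j\text{ is not occupied})\le B^{j-1}\mathbb E\delta_j+12/B.\tag{3}$$
The first term bounds $\mathbb P(\delta_j>B^{1-j})$. It remains to bound the *bad* event that $j$ is not occupied and $\delta_j\le B^{-j-1}$.

Condition on the instances, the learner's randomness and $z_2,\dots,z_d$. As a function of $\theta$, the tree is constant on each of at most $B^j$ gaps. Subdivide these gaps into at most $2B^j$ pieces of length at most $B^{-j}$. If a piece contains a bad value, then some break is within $B^{1-j}$ of every point of the piece. All bad values in the piece must then be within $B^{-j-1}$ of that break. So the bad values have total measure at most $4/B$. The density of $\theta$ is at most $3$, which proves (3).

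The index $s$ is independent of run 1. By (2) and (3), for each fixed integer $1\le u\le F/2$,
$$\mathbb P(s+u\text{ is not occupied})\le\frac{2R}{B\lfloor F/2\rfloor}+\frac{12}B=O\Big(\frac{\ln\rho}\rho\Big)\le\frac1{10}.$$

Fix an integer $m$ with $Q\le m\le Q\sqrt K$, so that $9m+7\le F/2$. With probability at least $1/2$, the event of Lemma 2 holds and $s+9m+1$, $s+9m+4$ and $s+9m+7$ are all occupied. Two of the three breaks are then on the same side of $\theta$. They are at least $B^{-s-9m-6}$ apart and lie in the band
$$B^{-s-9m-9}<|x_1-\theta|\le B^{-s-9m}.$$
By (G2), some leaf of $\mathcal T_{1,K}$ between them is a $(1,\lambda_m)$-cell, where
$$\lambda_m=\lceil(9m+6)/Q\rceil+d+2=O(m/Q).$$
Different values of $m$ give different cells.

Apply Lemma 3 $d-1$ times to this cell. Since $K/\lambda_m=\Omega(\sqrt K)$, the cell contains $\Omega\big(k^{d-1}(QK/m)\ln^{d-2}K\big)$ leaves of $\mathcal T_{d,K}$. The sum of $1/m$ over the chosen range is $\Omega(\ln K)$. By linearity of expectation, the size is
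$$\Omega(k^{d-1}QK\ln^{d-1}K)=\Omega(n^{d-1}M\ln^{d-1}M).$$
The two constructions together prove the theorem. ∎

## Appendix B. Proof of Lemma 1

Let $\mathcal H$ be the class of trees with at most $n$ leaves and thresholds in $T^{-3}\mathbb Z\cap[0,1]$. Then $\ln|\mathcal H|=O(n\ln T)$. Let $\Delta_t(g)$ be the number of mistakes of $g$ on the first $t$ examples minus that of $f$. Put $\omega=\sqrt{\eta/(1-\eta)}$ and $c_\eta=1-2\sqrt{\eta(1-\eta)}$. Then
$$\mathbb E\big[\omega^{\Delta_t(g)-\Delta_{t-1}(g)}\mid\text{past}\big]=1-c_\eta\|g-f\|.\tag{4}$$
By Markov's inequality, $\mathbb P(\Delta_t(g)\le0)\le e^{-c_\eta t\|g-f\|}$. Let $g_j\in\mathcal H$ minimize the number of mistakes on the first $b^j$ examples. A union bound over $\mathcal H$ and $j$ gives the first claim.

Next, let $\Phi_t=\sum_{g\in\mathcal H}\omega^{\Delta_t(g)}\ge1$. Draw $\tilde g_t\in\mathcal H$ with probabilities proportional to $\omega^{\Delta_{t-1}(g)}$. By (4) and $\ln x\le x-1$,
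$$0\le\mathbb E\ln\Phi_T\le\ln|\mathcal H|-c_\eta\sum_{t\le T}\mathbb E\|\tilde g_t-f\|.$$
Let $g'_j=\tilde g_t$ for a uniformly random integer $t\in(b^{j-1},b^j]$. Then $\sum_jb^j\,\mathbb E\|g'_j-f\|\le2\ln|\mathcal H|/c_\eta$. ∎

## Appendix C. Proof of Theorem 2

Rounding the thresholds of $f$ to multiples of $T^{-3}$ changes $f$ on measure at most $T^{-2}$. This changes the regret of any learner by at most $2$, so we may assume that Lemma 1 applies. We work on its high-probability event, whose complement contributes at most $1$ to the regret.

We analyze the algorithm without its stopping rule and show that, on this event, the rule is never triggered. By (1), we may assume $b\ge2^{d+2}n$.

### Properties of the hypotheses

We have $f\in V_j$, and every member of $V_j$ is within $3\varepsilon_j$ of $f$. The sets $V_j$ decrease, so $n_1\le n_2\le\dots\le n-1$. Put $n_j=0$ for $j\le0$.

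The rounding step multiplies the length of each grid interval by a factor in $[1/2,3/2]$. Moving the cuts one at a time shows that $\|h_j-h_j^\circ\|\le2^dnb^{-j}$. Hence
$$\|h_j-f\|\le4\varepsilon_j,\tag{5}$$
and this also holds for $j=0$.

From now on, $a$ and $w$ refer to cuts of the rounded function $h_j$. Rounding changes $a$ by a factor of at most $2^{d-1}$ and increases $w$ by a factor of at most $3/2$. Consequently:

**(R)** A cut of $h_j$ with $aw\ge b^{-j}$ is a multiple of a power of two that exceeds $b^{-j-1}/a$.

Divide the stages into at most $n$ phases on which $n_j$ is constant. If $e$ is the last stage in the phase of $j$, then $h_e^\circ$ is a candidate at stage $j$. Therefore
$$\|h_j^\circ-f\|\le3\varepsilon_e+b^{-j}+2\|g'_j-f\|.$$
Since $\sum_{j\le e}b^j\varepsilon_e\le2\Gamma$, Lemma 1 gives
$$\mathbb E\sum_jb^j\|h_j-f\|=O(n^2\ln T),\tag{6}$$
where the expectation is restricted to the event above.

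### Regret

Fix a leaf $\ell=I_1\times\dots\times I_d$ at the end of stage $j$. Draw a uniform point of $\ell$ and resample its $i$-th coordinate in $I_i$. Let $\operatorname{Inf}_i(\ell)$ be $\mu(\ell)$ times the probability that $h_j$ changes.

The minority fraction of $h_j$ in $\ell$ is at most the probability that two independent points of $\ell$ get different values. Resampling one coordinate at a time shows that the minority mass is at most $\sum_i\operatorname{Inf}_i(\ell)$.

Let $p$ and $u$ be as in Algorithm 1 for $\ell$ and $i$, so that $h_u$ has no cut inside $I_i$. If $p=1$, then $u=j$ and $\operatorname{Inf}_i(\ell)=0$. Otherwise some $l\ne i$ has $\nu_j(I_l)\le b^{-p-2q}$.

Integrating out the other variables gives $\operatorname{Inf}_i(\ell)=\int_{I_l}\varphi$. The function $\varphi\ge0$ is defined on all of $[0,1]$ and is constant on the grid intervals of $h_j$. The resampling never changes $h_u$, so $\int_0^1\varphi\le2\|h_j-h_u\|\le16\varepsilon_u$. As $u\ge j-p+1$,
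$$\operatorname{Inf}_i(\ell)\le\nu_j(I_l)\int_0^1\varphi\le b^{-p-2q}\cdot16\,b^{q-j+p-1}\le b^{-q-j}.$$

There are at most $(nJ)^d\le b^q/d$ leaves, since each attribute receives fewer than $nJ$ cuts. So the tree is within $b^{-j}$ of $h_j$. It is used for at most $b^{j+1}$ predictions. By (6), the regret is $O(bn^2\ln T)$. This is at most $\rho\ln T$, because $b\le2\rho^{1/3}$ and $n^2\le(\rho/C_0)^{2/3}$.

### Where the cuts can fall

Fix one attribute. Call $aw$ the *strength* of a cut.

**Lemma 4.** For integers $u,p\ge1$, there are at most $2n(1+u/p)$ pairs $(j,\xi)$ such that $p$ divides $j$ and $\xi$ is a cut of $h_j$ of strength at most $b^u\varepsilon_j$.

*Proof.* A cut can be deleted by overwriting its shorter adjacent slab with the values on the other side. This changes the function on measure $aw$.

Among the cuts in question at stage $j$, delete every second one, starting with the first. No two deleted cuts share a grid interval. The resulting function is within $4\varepsilon_j+nb^u\varepsilon_j\le\varepsilon_{j-u-1}$ of $f$. If $j>u+1$, it therefore belongs to $V_{j-u-1}$. In all cases, stage $j$ has at most $2(n_j-n_{j-u-1})$ such cuts.

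Now sum over the multiples $j$ of $p$. Each unit increase of the sequence $(n_j)$ is counted at most $1+u/p$ times. ∎

Call a cut of $h_j$ *weak* if its strength is at most $b\varepsilon_j$. By Lemma 4, there are at most $4n$ weak cuts over all stages.

Let $\Theta$ consist of $0$, $1$ and the thresholds of $f$ on this attribute. If a cut $\xi$ is at distance $\delta$ from $\Theta$, then $a\min\{\delta,w\}\le\|h_j-f\|$. By (5), a cut that is not weak satisfies
$$\operatorname{dist}(\xi,\Theta)\le4\varepsilon_j/a\le w/4.\tag{7}$$

For each interval $U$ between consecutive points of $\Theta$, let $U^+$ be the set of points of $[0,1]$ within $3n|U|$ of $U$. Let $\Sigma$ consist of $\Theta$, the endpoints of all the intervals $U^+$, and every weak cut together with its two neighbors in its own grid. Then $|\Sigma|=O(n)$. The intervals between consecutive points of $\Sigma$ are called *atoms*.

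**Lemma 5.** If an interval $I$ lies in an atom $Z$, then $\nu_j(I)\le b|I|/|Z|$ for every $j$.

*Proof.* It suffices to show $|Z|\le b|P|$ for each grid interval $P$ of $h_j$ that overlaps $Z$ in positive length. If $P$ has a weak endpoint, both its endpoints are in $\Sigma$, and so $Z\subseteq P$.

Otherwise, by (7), each endpoint of $P$ is within $|P|/4$ of a point of $\Theta$. Between these two points there is an interval $U$ with $|P|/(2n)\le|U|\le3|P|/2$. Every point of $P$ is within $5|P|/4$ of $U$, so $P\subseteq U^+$. Hence $Z\subseteq U^+$ and $|Z|\le(6n+1)|U|\le b|P|$. ∎

The *depth* of a point $x$ in the interior of an atom $Z$ is $\log_b\big(|Z|/\operatorname{dist}(x,\partial Z)\big)$.

**Lemma 6.** For integers $\lambda\ge q$ and $p\ge1$, only $O(n(1+\lambda/p))$ points of depth at most $\lambda$ are cuts of some $h_j$ with $p$ dividing $j$.

*Proof.* Lemma 4 accounts for the cuts of strength at most $b^{\lambda+q+3}\varepsilon_j$. We show that each atom $Z$ contains $O(1+\lambda/p)$ of the remaining points.

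For such a cut, (7) gives $b^{-\lambda}|Z|\le4\varepsilon_j/a$. Hence
$$a|Z|\le4b^\lambda\varepsilon_j,\qquad w>b^{q+3}|Z|/4\ge(b^{q+2}+1)|Z|.\tag{8}$$
In particular, each stage has at most one such cut in $Z$. By (R), the cuts with $a|Z|\le b^{-j-1}$ are multiples of powers of two exceeding $|Z|$. Together they account for at most one point of $Z$.

Take two of the other cuts, at stages $j<j'$, with parameters $a$ and $a'$. Consider the intervals of length $y=b^{q+2}|Z|$ immediately to the left and right of $Z$. By (8), they lie in the grid intervals adjacent to either cut. The triangle inequality and (5) give
$$ya\le ya'+\|h_j-h_{j'}\|\le ya'+8\varepsilon_j.$$
Also $ya>b^{q+1-j}\ge16\varepsilon_j$, so $a\le2a'$. Using (8) at stage $j'$,
$$b^{-j-1}<a|Z|\le2a'|Z|\le8b^{\lambda+q-j'}.$$
Thus $j'-j\le\lambda+q+2$. A range of this length contains $O(1+\lambda/p)$ multiples of $p$. ∎

### Counting the leaves

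Let $\lambda_-$ be the least power of two that is at least $4q+2$, and let $\lambda_+$ be the greatest power of two that is at most $J$. By (1), $\lambda_-\le\lambda_+$. The powers of two in $[\lambda_-,\lambda_+]$ are called *classes*.

On each attribute, mark the following points:

- the points of $\Sigma$;
- the points whose depth equals a class;
- all cuts of depth at most $\lambda_-$.

By Lemma 6 and $q=O(\ln J)$, there are $O(n\ln J)$ marks.

A side $I$ of a final leaf is *free* if its closure contains no mark. A free side lies inside one atom $Z$, and both its endpoints are cuts. Depth is continuous, so there is a class $\lambda$ such that all points of the closure of $I$ have depth above $\lambda$, and below $2\lambda$ unless $\lambda=\lambda_+$. Then $|I|\le b^{-\lambda}|Z|$. Lemma 5 gives $\nu_j(I)\le b^{1-\lambda}\le b^{-\lambda/2-2q}$, and hence
$$\pi_j(I)\ge\lambda/2\quad\text{for every }j.\tag{9}$$

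Encode each final leaf by one point and one sign per attribute. For a side that is not free, use a mark in its closure. For a free side, use the endpoint created later on the path from the root. The sign indicates a direction in which the side extends from that point. These data determine the leaf.

Fix the set of $r$ attributes with free sides, and the order in which their recorded endpoints were created. There are $O(1)$ such choices. Fix also their classes $\lambda_1,\dots,\lambda_r$, listed in that order. Put $p_1=1$ and $p_{m+1}=\max\{p_m,\lambda_m/2\}$.

When the $m$-th recorded endpoint was created, the preceding free sides were already final. By (9), the period used for that split was a multiple of $p_m$. So the endpoint is a cut of some $h_u$ with $p_m$ dividing $u$. The number of possibilities for it is
$$O\big(n(1+\lambda_m/p_m)\big)=O(n\,p_{m+1}/p_m).$$
For $\lambda_m<\lambda_+$ this follows from Lemma 6. For $\lambda_m=\lambda_+$ it follows because those stages have at most $nJ/p_m$ cuts in total.

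The product over $m$ telescopes to $O(n^r\max_m\lambda_m)$. For $r\ge1$, summing over the classes gives $O(n^rJ\ln^{r-1}J)$. The other sides contribute a factor $O((n\ln J)^{d-r})$. Leaves with $r=0$ number $O((n\ln J)^d)$. The total is
$$O(n^dJ\ln^{d-1}J)=O(n^dM\ln^{d-1}M).\qquad∎$$

## Appendix D. Proof of Theorem 3

**Lower bound.** Use construction (A) and the parameters of Appendix A. We may again assume size at most $\Lambda^d$, since $nN\le\Lambda$.

Let $\tau_i$ be the law of $\theta\pm|W_i|\Lambda^{-\zeta}$. Here $\theta$ is a uniformly chosen threshold of $\beta_i$, the sign is fair, and $\zeta$ is uniform on $[1,K]$. Put
$$\mu_i=\tau_1\times\dots\times\tau_{i-1}\times\operatorname{Unif}(W_i)\times\operatorname{Unif}([0,1]^{d-i}).$$
Run $i$ now draws instances from the mixture with weight $v_l$ on $\mu_l$ for $2\le l\le i$, and the remaining weight on $\mu_1$. This mixture has three properties:

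- It does not depend on the thresholds of $\beta_i$, or on $z_l$ for $l>i$.
- It gives mass at most $dv_i$ to $D_i$ and at most $dv_{i+1}$ to $D_{i+1}$.
- It dominates $v_i\mu_i/2$.

Generate the stream of run $i+1$ from that of run $i$ by replacing some draws from $\mu_1$ with draws from $\mu_{i+1}$. Each instance is replaced with probability $v_{i+1}$. A replacement occurs by time $t_{i,K}$ with probability at most $2/\Lambda$.

With these facts, the proof of Lemma 2 applies with different constants. Condition (G5) now refers to the measure $\tau_1\times\dots\times\tau_{i-1}\times\operatorname{Unif}(W_i)$ on $S_i$.

Define $(i,\lambda)$-cells using the measure $\tau_1\times\dots\times\tau_i$ on $S_i$. Repeat the proof of Lemma 3, weighting lines by $\tau_1\times\dots\times\tau_{i-1}$. The only change is the measure of the segment between the two breaks. Their distances from $\theta$ lie in $[\Lambda^{-K},\Lambda^{-1}]$ and have ratio at least $\Lambda$. So the segment has $\tau_i$-measure at least $1/(2kK)\ge1/\Lambda$, whatever the value of $m$.

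Each $(i-1,\lambda)$-cell therefore contains $k\lfloor K/(\gamma\lambda)\rfloor$ distinct $(i,\lambda+d+3)$-cells. Starting from the cube, $\lambda$ never exceeds $1+d(d+3)$. After $d$ steps there are $\Omega((kK)^d)=\Omega((nN)^d)$ leaves.

**Upper bound.** We use the following consequence of the bounds of Massart and Nédélec [14]. Suppose a class of VC dimension $V$ contains $f$ and the noise rate is $\eta$. Then an empirical risk minimizer $g$ on $t$ examples satisfies $\mathbb E\|g-f\|=O(V\ln(et)/t)$, for every $\mu$.

Trees with at most $n$ leaves induce $(O(t))^n$ labelings of $t$ points, so $V=O(n\ln n)$. Put $b=\lceil\sqrt R\rceil$. After example $b^j$, compute an empirical risk minimizer, split all leaves along all its thresholds, and copy its labels.

There are at most $2N$ updates, and hence at most $(2nN)^d$ leaves. The regret is $O(bn\ln^3T)$, which is at most $R$ when $R\ge C_0n^2\ln^6T$. ∎
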